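# Multiscale Clustering of Trending Coefficients without Group Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale tests for time-varying coefficients are used to count latent groups in panels, by cutting a dendrogram at the critical value of the test. We study this count when the groups need not be well separated. Although the test controls the family-wise error rate, the count is not a lower confidence bound. For every shape of the difference between two groups, there is an amplitude at which the count grows polynomially in the number $N$ of units. We also prove a ceiling that holds for all coefficient functions: $K_0$ groups are reported as at most a constant times $N/(\log N)^{1/K_0}$ clusters. For two groups this order is attained, in a model where the same test results identify the groups exactly. The proofs rest on a limit theorem for the multiscale distances under arbitrary alternatives.

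## 1 Introduction

Latent groups are a common compromise between pooling a panel and modelling each unit separately. Khismatullina and van der Sluis (2025), henceforth KS, obtain such groups from a multiscale test for equality of time-varying coefficients. They use the pairwise test statistics as distances in hierarchical clustering and cut the dendrogram at the critical value. The test controls the family-wise error rate whatever the coefficient functions are. The resulting number of clusters $\widehat K$, however, is analysed only when every between-group difference is detected. In their application to 50 economies the rule gives $\widehat K=18$, while the economic discussion uses two groups.

In this paper, we ask: *if there are only two groups, how many can the procedure report?* One might expect that weak differences lead only to too few clusters, since each split is backed by a rejection. This is false. The algorithm may first join units from different groups whose difference went undetected. Correct rejections then keep these mixed clusters apart.

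We make three contributions. First, we describe the joint limit of the distances for arbitrary coefficient functions: they behave like independent uniform variables, which the signal may raise between groups but not within groups. Second, we show that overcounting occurs for every shape of the difference between two groups, and for single, average and complete linkage alike. Third, we bound the overcounting of complete linkage uniformly over all coefficient functions. For two groups, the worst case is of exact order $N/\sqrt{\log N}$.

The paper relates to two strands of literature. The first concerns latent groups in panels (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016; Chen, 2019). The rule studied here goes back to Vogt and Linton (2020) and Khismatullina and Vogt (2022). Like KS, they establish its properties under a separation condition. We are not aware of results on the size of $\widehat K$ without such a condition.

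The second strand concerns complete linkage itself. Its connection with graph colouring is classical (Baker and Hubert, 1976; Hansen and Delattre, 1978). Worst-case analyses bound cluster diameters for a given number of clusters (Dasgupta and Long, 2005; Arutyunova et al., 2021; Dasgupta and Laber, 2024). The order $N/\sqrt{\log N}$ appears in McDiarmid's (1982) work on the achromatic number of a random graph, which bounds the cluster count when rejections are independent. That route is closed here, because the rejections depend on unknown functions and their achromatic number can be linear in $N$. Our upper bound allows an arbitrary pattern of between-group rejections. It uses a weighted form of the counting method of Kleitman and Winston (1982).

Sections 2 and 3 describe the model and the procedure. Section 4 contains the results, Section 5 gives a valid confidence bound, and Section 6 concludes. All proofs are in the Appendix.

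We write $a\vee b=\max(a,b)$, denote the standard normal distribution function by $\Phi$, and use $c,C$ for positive constants that may change between occurrences.

## 2 The model framework

### 2.1 The model

We observe
$$Y_{it}=X_t'\beta_i(t/T)+\varepsilon_{it},\qquad 1\le i\le N,\quad 1\le t\le T,$$
with common regressors $X_t\in\mathbb R^D$. The units are partitioned into groups $G_1,\dots,G_{K_0}$, and $\beta_i=\gamma_l$ for $i\in G_l$. The functions $\gamma_l$ may depend on $T$ and may be arbitrarily close to each other.

As in KS, $T\to\infty$ with $N$ fixed. Given a model for each $N$, we say that an event holds *in large panels* if its probability satisfies $\lim_{N\to\infty}\liminf_{T\to\infty}\mathbb P(\cdot)=1$.

### 2.2 Multiscale distances

Let $\mathcal G_T$ consist of all $(u,h)$ with $Tu,Th\in\mathbb N$, $h_0\le h\le1/4$ and window $[u-h,u+h]\subseteq[0,1]$. For a kernel $K$, put $K_{t,u,h}=K((t/T-u)/h)$. Let $\lambda(h)=\sqrt{2\log(1/(2h))}$ be the correction of Dümbgen and Spokoiny (2001). The distances of KS are
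$$\hat d_{ij}=\max_{(u,h)\in\mathcal G_T}\Big\{\Big\|\widehat\Sigma_{ij}^{-1/2}\frac1{\sqrt{Th}}\sum_{t=1}^TX_t(Y_{it}-Y_{jt})K_{t,u,h}\Big\|_\infty-\lambda(h)\Big\},$$
where $\widehat\Sigma_{ij}=(\widehat\Sigma_i+\widehat\Sigma_j)/2$ averages two long-run covariance estimators.

For independent $N(0,I_D)$ vectors $Z_{it}$, let
$$\xi_i(u,h)=\frac1{\sqrt{Th}}\sum_{t=1}^TZ_{it}K_{t,u,h},\qquad d^0_{ij}=\max_{\mathcal G_T}\{\|\xi_i-\xi_j\|_\infty-\lambda\}.$$
For fixed $\alpha\in(0,1)$, the critical value $q_T(\alpha)$ is the $(1-\alpha)$-quantile of $\max_{i<j}d^0_{ij}$. A pair is *rejected* if $\hat d_{ij}>q_T(\alpha)$. We write $F_T$ for the distribution function of $d^0_{12}$ and $y_T$ for its median.

## 3 Clustering procedure

Given a symmetric array $U$, put $U(A,B)=\max_{i\in A,j\in B}U_{ij}$. Complete linkage starts from singletons and repeatedly merges two clusters that minimise $U(A,B)$. This minimum is the *height* of the merge, and heights are nondecreasing. The *clusters at level $v$* are those left after all merges of height at most $v$. Entries inside such a cluster are at most $v$, and any two such clusters are joined by an entry above $v$.

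The estimator $\widehat K$ is the smallest number of clusters in the hierarchy built from $(\hat d_{ij})$ such that no cluster contains a rejected pair. Unless stated otherwise we use complete linkage, as do Khismatullina and Vogt (2022), to whom KS refer for the algorithm. Then $\widehat K$ is the number of clusters at level $q_T(\alpha)$.

The function $F_T$ is continuous and strictly increasing on the range of the distances. We may therefore work with the array $F_T(\hat d_{ij})$ and the level $F_T(q_T(\alpha))$.

## 4 Theory

### 4.1 Assumptions

**(C1)** The groups do not depend on $T$, and the functions $\gamma_l$ are Lipschitz uniformly in $T$.

**(C2)** The kernel is a symmetric Lipschitz probability density supported on $[-1,1]$, with $\sigma^2:=2\int K^2>1$. Moreover, $h_0=T^{-\vartheta}$ for some $0<\vartheta\le1/3$.

**(C3)** For a positive definite $\Sigma$, we have $\widehat\Sigma_i=\Sigma+o_p(1/\log T)$ and, on a suitable probability space,
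$$\max_{i,t}\Big\|\sum_{s\le t}(X_s\varepsilon_{is}-\Sigma^{1/2}Z_{is})\Big\|=O_p(T^{1/4}).$$

**(C4)** For a positive definite $\Gamma$ and every deterministic array of vectors with $\|a_{t,T}\|\le1$,
$$\max_{\mathcal G_T}\Big\|\frac1{\sqrt{Th}}\sum_t(X_tX_t'-\Gamma)a_{t,T}K_{t,u,h}\Big\|=O_p(\log T).$$

KS impose $\int K^2>1/2$ to obtain an anti-concentration bound. Here it has a different role: it makes the shortest windows dominate the null distribution. Condition (C3) is the type of strong approximation on which their test rests; see Karmakar and Wu (2020) for primitive conditions. Condition (C4) holds for bounded i.i.d. regressors with $\Gamma=\mathbb EX_tX_t'$ positive definite, by Hoeffding's inequality.

### 4.2 Theoretical results

We begin with the joint behaviour of the distances.

**Theorem 4.1 (Limit of the distances).** *Assume (C1)–(C4). Then $F_T(q_T(\alpha))\to v_\alpha:=(1-\alpha)^{1/\binom N2}$. Every subsequence has a further subsequence along which*
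$$\big(F_T(\hat d_{ij})\big)_{i<j}\ \xrightarrow{d}\ (V_{ij}\vee R_{ij})_{i<j}.$$
*Here the $V_{ij}$ are i.i.d. uniform on $[0,1]$, the $[0,1]$-valued array $R$ is independent of $V$, and $R_{ij}=0$ whenever $i$ and $j$ are in the same group.*

Next, consider two groups with $|G_1|=\lfloor N/2\rfloor$ whose difference has a fixed shape $g:[0,1]\to\mathbb R^D$:
$$\gamma_1-\gamma_2=a_TT^{-1/2}g.\tag{1}$$

**Theorem 4.2 (Every shape is overcounted).** *Assume (C2)–(C4), and let $g\not\equiv0$ be Lipschitz. There are amplitudes $a_T\asymp\sqrt{\log T}$, not depending on $N$, such that under (1), for every $\theta<1/4$,*
$$\widehat K\ge N^\theta\quad\text{in large panels.}$$
*This holds for every linkage rule that equals $\hat d_{ij}$ on singletons and is at least as large as single linkage.*

The proof gives every $\theta<1/2$ when the standardised signal of $g$ is maximal on only finitely many windows.

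Error control alone places little limit on this effect. Suppose that the only between-group pairs not rejected form a perfect matching, and that they are merged first. Then $\widehat K=N/2$ without a single false rejection. Our main result shows that no coefficient functions lead to a count of linear order.

**Theorem 4.3 (Universal ceiling).** *For each $K_0\ge2$ there is a constant $C$, depending only on $K_0$, such that for any models satisfying (C1)–(C4),*
$$\widehat K\le\frac{CN}{(\log N)^{1/K_0}}\quad\text{in large panels.}$$

**Theorem 4.4 (Sharpness for two groups).** *Assume (C2)–(C4). For each $N$ there are a Lipschitz function $g$ with $\int g=0$ and amplitudes $a_T\asymp\sqrt{\log T}$ such that under (1), with a universal constant $c>0$,*
$$\widehat K\ge\frac{cN}{\sqrt{\log N}}\quad\text{in large panels.}$$

**Remark 4.5.** Overcounting already occurs for $N=4$. The construction for Theorem 4.4 makes the four between-group $R_{ij}$ arbitrarily close in law to independent Bernoulli variables with any chosen mean. Take mean $3/4$. With probability $27/64$, exactly one of them vanishes. With conditional probability $1/3$, that pair is the closest one, and then $\widehat K\ge3$. So $\lim_T\mathbb P(\widehat K>K_0)$ can exceed $0.14$, however small $\alpha$ is.

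## 5 A confidence bound for the number of groups

Without separation one can hope only for one-sided statements about $K_0$, in the spirit of Donoho (1988). Let the *rejection graph* join the rejected pairs, and let $\widehat\chi$ be its chromatic number. Thus $\widehat\chi$ applies the criterion of KS to all partitions, whereas $\widehat K$ applies it only to those in the dendrogram. In particular, $\widehat\chi\le\widehat K$.

**Proposition 5.1.** *Under (C1)–(C4), $\liminf_T\mathbb P(\widehat\chi\le K_0)\ge1-\alpha$. In the models of Theorem 4.4,*
$$\liminf_{N}\liminf_T\ \mathbb P\big(\{G_1,G_2\}\text{ is the unique 2-colouring of the rejection graph}\big)\ge1-\alpha.$$

In these models the test results determine the groups, and the loss is entirely due to the agglomeration. If $\widehat\chi$ is too costly to compute, any lower bound for it, such as the size of a clique of rejected pairs, has the same coverage.

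## 6 Conclusion

A large value of $\widehat K$ is not by itself evidence for many groups. Two groups can be reported as order $N/\sqrt{\log N}$ clusters, and this is the worst case. Our results let $T$ grow before $N$, so they do not show that the value 18 in KS is an artefact. Computing $\widehat\chi$ would show how many groups those rejections certify. We do not know whether the exponent $1/K_0$ is sharp for $K_0\ge3$, nor the exact growth rate for a fixed shape $g$.

## Appendix A. Proofs

We use four classical inequalities.

- **Normal comparison** (Leadbetter et al., 1983, Theorem 4.2.1). Let $\eta,\eta'$ be Gaussian vectors with standard normal coordinates. Suppose their correlations differ only at entries where $r'_{ab}=0$ and $|r_{ab}|\le1/2$. Summing over these entries,
$$|\mathbb P(\eta\le z)-\mathbb P(\eta'\le z)|\le\sum|r_{ab}|\exp\Big(-\frac{z_a^2+z_b^2}{2(1+|r_{ab}|)}\Big).$$
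- **Ehrhard (1983).** If $M$ is the supremum of a separable Gaussian process with arbitrary mean, then $y\mapsto\Phi^{-1}(\mathbb P(M\le y))$ is concave.
- **Anderson (1955).** Translating a symmetric convex set does not increase its centred Gaussian measure.
- **Harris (1960).** Under a product measure on $\mathbb R^n$, an increasing event and a decreasing event have nonpositive covariance.

### Proof of Theorem 4.1

Put $L=\log(1/(2h_0))$ and $\ell=\lambda(h_0)=\sqrt{2L}$. We index pairs by $p=(i,j)$. We add a fictitious pair $p=0$ without signal, whose distance is an independent copy of $d^0_{12}$. The plan is to split the windows into a bulk that produces $V$ and a remainder that contributes to $R$.

#### Step 1: Gaussian approximation on a net

Put $\xi_p=\xi_i-\xi_j$, $\Delta_p=\beta_i-\beta_j$ and
$$\mu_p(u,h)=\Sigma^{-1/2}\Gamma\frac1{\sqrt{Th}}\sum_t\Delta_p(t/T)K_{t,u,h},\qquad\bar\mu_p=\max_{\mathcal G_T}\|\mu_p\|_\infty.$$
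The coordinates of $\xi_p$ have variance $\sigma^2+O(1/(Th))$, so $\max\|\xi_p\|_\infty=O_p(\ell)$.

The kernel weights have bounded variation in $t$. By (C3) and summation by parts, replacing $X_t\varepsilon_{it}$ with $\Sigma^{1/2}Z_{it}$ therefore costs $O_p(T^{-1/12})$. Applying (C1) on the shortest windows gives $\sup\|\Delta_p\|\le C(h_0+\bar\mu_p/\sqrt{Th_0})$. With (C3) and (C4), it follows that
$$\hat d_p=\max_{\mathcal G_T}\{\|\xi_p+\mu_p\|_\infty-\lambda\}+o_p\big((\ell+\bar\mu_p)/L\big).$$

Divide each dyadic range $2^kh_0\le h<2^{k+1}h_0$ of the grid into square cells of side $2^kh_0/L^2$. Choose one point $(u,h)$ in each nonempty cell. Let $\mathcal X$ be the set of indices $x=(u,h,d,\iota)$ with $d\le D$ and $\iota=\pm1$, and let $-x$ be the index with the opposite sign. Let $\eta_p(x)$ be $\iota\xi_{p,d}(u,h)$ scaled to unit variance. Let $m_p(x)$ be the maximum of $\iota\mu_{p,d}-\lambda$ over the cell. Increments of $\xi_p$ within a cell have standard deviation $O(L^{-2})$, so
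$$\hat d_p=\max_{x\in\mathcal X}\{\sigma\eta_p(x)+m_p(x)\}+o_p\big((\ell+\bar\mu_p)/L\big).\tag{A.1}$$

The dyadic range containing $h$ has at most $L^C/h$ indices. The set $\mathcal X$ splits into $L^C$ classes, each with pairwise disjoint windows. Also $m_0(x)=-\lambda(h)+O(L^{-2})$ and
$$m_p(x)+m_p(-x)\ge2m_0(x)\ge-2\ell.\tag{A.2}$$
We write $z_p(x)=(y-m_p(x))/\sigma$ for the standardised threshold at level $y$.

#### Step 2: Counting exceedances

Let $c_1=1-1/\sigma\in(0,1)$ and $y=(\sigma-1)\ell+O(\log L/\ell)$. Then $z_0=\lambda+c_1(\ell-\lambda)+O(\log L/\ell)$, which gives
$$z_0^2/2\ge\lambda^2/2+c_1^2\log(h/h_0)-O(\log L).$$
Hence the dyadic range containing $h$ satisfies
$$\sum_x\exp(-z_0(x)^2/2)\le L^C(h/h_0)^{-c_1^2}.\tag{A.3}$$

Starting from $y=(\sigma-1)\ell$, an increase by $C'\log L/\ell$ reduces each term by a factor of at least $L^{cC'}$. For large $C'$, a decrease by the same amount makes an exceedance asymptotically certain among $ce^L$ disjoint shortest windows. Therefore
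$$y_T=(\sigma-1)\ell+O(\log L/\ell).$$

After passing to a subsequence, each pair satisfies one of two alternatives. Either $\ell(\hat d_p-y_T)\to\infty$ in probability, and we call $p$ *remote*, or $\liminf\mathbb P(\hat d_p\le y_T+s/\ell)>0$ for some $s$. Pairs without signal are not remote.

Until the end of Step 5, we consider only non-remote pairs and levels $y=y_T+O(1/\ell)$. For these pairs, (A.1) implies $\bar\mu_p=O(\ell)$. The remainder in (A.1) is thus $o_p(1/\ell)$, and $-C\le z_p(x)\le C\ell$. Independence within a class gives $\sum(1-\Phi(z_p(x)))\le C$ for each class, at one such level. By Mills' ratio, at every such level,
$$\sum_{x\in\mathcal X}\exp(-z_p(x)^2/2)\le L^C.\tag{A.4}$$

#### Step 3: Splitting the windows

Let $x_p^*$ be a maximiser in (A.1). Consider the disjoint bandwidth ranges $(h_0e^{k\sqrt L},h_0e^{(k+1)\sqrt L}]$ for $1\le k\le L^{1/4}$. One of them, say $(h_1,h_2]$, contains the bandwidth of some $x_p^*$ with probability only $O(L^{-1/4})$.

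Cut the time axis into blocks of length $Lh_1$. By averaging over the offset, we can place the cuts so that the probability that some $x_p^*$ has $h\le h_1$ and meets a cut is $O(1/L)$.

Call an index *small* if $h\le h_1$ and its window lies in a block, and *large* if $h>h_2$. A block has $\exp(O(L^{3/4}))$ small indices, and these satisfy $m_0=-\ell+O(L^{1/4})$. Call a block *bad* if $m_p(x)>-\ell+L^{1/3}$ for some $p$ and some small $x$ in it. Let $\mathcal A$ consist of the small indices in the other blocks. Let $\mathcal B$ consist of the large indices and the small indices in bad blocks. By (A.2),
$$|m_p(x)+\ell|\le L^{1/3}\qquad(x\in\mathcal A).\tag{A.5}$$
Writing $d_p^{\mathcal A}$ and $d_p^{\mathcal B}$ for the maxima over the two sets, we have $\hat d_p=d_p^{\mathcal A}\vee d_p^{\mathcal B}+o_p(1/\ell)$.

Each bad block contributes at least $\exp(-L+cL^{5/6})$ to one of the sums (A.4). So there are at most $\exp(L-cL^{5/6})$ bad blocks. For a pair without signal, each block has an exceedance with probability at most $\exp(-L+O(L^{3/4}))$. Together with (A.3), this shows that
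$$\ell(d_p^{\mathcal B}-y_T)\to-\infty\quad\text{in probability for pairs without signal.}\tag{A.6}$$

#### Step 4: Independence

We compare $\eta$ with the field in which the following families are independent: $(\eta_p(x))_{x\in\mathcal A}$ for each $p$, and the single family $(\eta_p(x))_{p,\,x\in\mathcal B}$. Two kinds of terms arise in the normal comparison bound.

For different pairs and two indices of $\mathcal A$, the correlation is at most $1/2$ in absolute value, and it vanishes unless the indices share a block. There are $e^{L+o(L)}$ such terms. By (A.5), each is at most $e^{-4L/3+o(L)}$.

For $x\in\mathcal A$ and $x'\in\mathcal B$, the correlation vanishes unless $x'$ is large. In that case its absolute value is at most $C\sqrt{h_1/h_2}=Ce^{-\sqrt L/2}$. By (A.4) and $z_p^2=O(L)$, these terms sum to at most $L^Ce^{-\sqrt L/2}$.

Both totals tend to zero. Pass to a subsequence along which the variables $\ell(d_p^{\mathcal A}-y_T)$ and $\ell(d_p^{\mathcal B}-y_T)$ converge jointly in law in $[-\infty,\infty]$. The limits of the former are then mutually independent, and independent of the vector of limits of the latter.

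#### Step 5: Marginal laws

Fix $p$ and a block that contributes to $\mathcal A$. Let $\psi(y)$ be $\Phi^{-1}$ of the probability that the maximum over this block is at most $y$. By (A.5), a single index and the union bound give
$$\psi(y)=(y+\ell)/\sigma+o(\ell),$$
uniformly over blocks and $0\le y\le\sigma\ell$. The function $\psi$ is concave by Ehrhard's inequality, and $y_T$ is at distance of order $\ell$ from both ends of this interval. The slopes of $\psi$ near $y_T$ are therefore $1/\sigma+o(1)$.

By Mills' ratio, moving from $y_T$ to $y_T+s\sigma/\ell$ multiplies the exceedance probability of each block by $e^{-s}(1+o(1))$. These probabilities are uniformly small and the blocks are independent. Along a subsequence,
$$\mathbb P(d_p^{\mathcal A}\le y_T+s\sigma/\ell)\to\exp(-\Lambda_pe^{-s}),$$
where $\Lambda_p<\infty$ because $p$ is not remote. By (A.6) and $F_T(y_T)=1/2$, we have $\Lambda_0=\log2$, and $F_T(y_T+s\sigma/\ell)\to2^{-e^{-s}}$ uniformly in $s$.

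By (A.2), the event $\{d_p^{\mathcal A}\le y\}$ confines the field to a translate of the symmetric box that defines $\{d_0^{\mathcal A}\le y\}$. Anderson's inequality gives $\kappa_p:=\Lambda_p/\Lambda_0\ge1$. The limit of $F_T(d_p^{\mathcal A})$ thus has distribution function $v^{\kappa_p}$. This is the law of $V_p\vee V_p'$, where $V_p$ is uniform and $V_p'$ is independent with distribution function $v^{\kappa_p-1}$ (so $V_p'=0$ if $\kappa_p=1$).

Let $R_p$ be the maximum of $V_p'$ and the limit of $F_T(d_p^{\mathcal B})$. It vanishes within groups by (A.6). For remote pairs, take $R_p=1$. This proves the representation. The same argument applies to $(d^0_{ij})$ and gives $\max F_T(d_{ij}^0)\to\max V_{ij}$ in law. Hence $F_T(q_T(\alpha))\to v_\alpha$. ∎

### Proof of Theorem 4.2

Let $W_i$ be independent $D$-dimensional Brownian motions. For $x=(u,h,d,\iota)$ with $0<h\le1/4$ and $h\le u\le1-h$, define
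$$m_g(x)=\frac\iota{\sqrt h}\int K\Big(\frac{w-u}h\Big)[\Sigma^{-1/2}\Gamma g(w)]_d\,dw,\qquad\zeta_i(x)=\frac\iota{\sqrt h}\int K\Big(\frac{w-u}h\Big)dW_{i,d}(w).$$
Since $m_g=O(\sqrt h)$, it attains its maximum $m^*>0$ on a compact set $\mathcal M$. For $i\in G_1$ and $j\in G_2$, put
$$\rho_{ij}=\max_{\mathcal M}\{\zeta_i-\zeta_j-\lambda\}.$$
Fix $b$ with $\mathbb P(\rho_{ij}<b)>0$, and set $a_T=(y_T-b)/m^*$. The concave function $\Phi^{-1}(\mathbb P(\rho_{ij}\le y))$ is finite near $b$ and tends to infinity. Hence $\rho_{ij}$ has no atom at $b$, and for small $\epsilon$,
$$\mathbb P(b-\epsilon/2<\rho_{ij}\le b)\ge c\epsilon.\tag{A.7}$$

**Proposition A.1.** *Under (1) with these amplitudes, Theorem 4.1 holds along the full sequence, with $R_{ij}=\mathbf 1\{\rho_{ij}>b\}$ for $i\in G_1$ and $j\in G_2$.*

The proof is in Appendix B. We now work with the limit array. From here on, "with high probability" refers to $N\to\infty$.

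Call a between-group pair $(i,j)$ *isolated* if $V_{ij}\le1/N$ and all other entries of $V$ in rows $i$ and $j$ exceed $1/N$. Isolated pairs are disjoint, and their expected number is $(e^{-2}/4+o(1))N$. Resampling one entry changes this number by at most 2, and does so with probability at most $2/N$. The Efron–Stein inequality bounds the variance by $2N$. So with high probability there are at least $N/40$ isolated pairs. We condition on $V$.

Let $\epsilon=N^{-\theta}$ with $\theta>0$. Cover $\mathcal M$ by $O(\delta^{-2})$ sets of diameter $\delta=\epsilon/\log N$. The fields $\zeta_i$ are Lipschitz in $L^2$ near $\mathcal M$. By Dudley's bound and Gaussian concentration, $\zeta_i-\zeta_j$ oscillates by at most $\epsilon/2$ on each of these sets, except with probability $\exp(-c\log^2N)$. By (A.7), some $x_0\in\mathcal M$ therefore satisfies
$$\mathbb P\big(\rho_{ij}\le b,\ \zeta_i(x_0)-\zeta_j(x_0)-\lambda(x_0)\ge b-\epsilon\big)\ge c\epsilon^3/\log^2N.\tag{A.8}$$
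If $\mathcal M$ is finite, the right-hand side improves to $c\epsilon$.

On the event in (A.8), the interval
$$I_{ij}=[\zeta_i(x_0),\ \zeta_j(x_0)+\lambda(x_0)+b]$$
is nonempty and has length at most $\epsilon$. Its midpoint is a function of $\zeta_i+\zeta_j$, so it is independent of that event. The midpoint is normal with fixed variance and bounded mean.

Fix an integer $0\le n\le1/\epsilon$. Independently, each isolated pair satisfies the event and has its midpoint in $[3n\epsilon,(3n+1)\epsilon]$ with probability at least $c\epsilon^4/\log^2N$. For $\theta<1/4$, with high probability every $n$ is realised by some pair. For finite $\mathcal M$, it suffices that $\theta<1/2$.

We obtain at least $N^\theta$ pairs of strict mutual nearest neighbours with disjoint intervals. If $I_{ij}$ lies to the right of $I_{i'j'}$, then $\rho_{ij'}>b$, so $R_{ij'}=1$. Any two of these pairs are thus joined by an entry above $(1+v_\alpha)/2$. The existence of such a family is an open condition on the array. It therefore holds for $F_T(\hat d_{ij})$ in large panels.

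Under the stated linkage rules, strict mutual nearest neighbours remain singletons until they merge with each other. A cluster that meets two of our pairs contains both of them, and hence a rejected pair. So $\widehat K\ge N^\theta$. ∎

### Proof of Theorem 4.3

Let $K^+(U)$ be the largest number of clusters left after all merges of height below $1/2$, over all ways of breaking ties.

**Proposition A.2.** *Let $R$ be any deterministic $[0,1]$-valued array that vanishes within each of $K_0\ge2$ groups. With high probability, uniformly in $R$ and the groups,*
$$K^+(V\vee R)\le CN/(\log N)^{1/K_0},$$
*where $C$ depends only on $K_0$.*

The set $\{K^+\ge n\}$ is closed, being a finite union, over merge sequences, of sets defined by weak inequalities. For large $N$ we have $v_\alpha>1/2$, so $\widehat K\le K^+(F_T(\hat d))$ for large $T$. The theorem follows from Theorem 4.1, the portmanteau theorem and Proposition A.2 applied conditionally on $R$. ∎

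### Proof of Theorem 4.4

Let $r$ be even and $u_l=l/(r+1)$. Choose $g$ so that $\Sigma^{-1/2}\Gamma g(w)$ has first coordinate $\sum_{l=1}^r(-1)^lK((w-u_l)/\delta)$ and all other coordinates zero. Here $\delta$ is small compared with $1/r$.

By Cauchy–Schwarz, a window that meets only the $l$-th bump has $|m_g|\le\sqrt\delta\int K^2$, with equality only at $(u_l,\delta)$. A window that meets two bumps has $h\ge c/r$, so $|m_g|\le Cr^{3/2}\delta$. For small $\delta$, the set $\mathcal M$ therefore consists of $r$ indices with disjoint windows.

Up to a constant, $\rho_{ij}$ is then $\max_{l\le r}(\zeta_{il}-\zeta_{jl})$, with i.i.d. centred normal $\zeta_{il}$. Let $b$ be a fixed quantile of this law. Different pairs have correlations of at most $1/2$. By normal comparison, the $R_{ij}$ become independent as $r\to\infty$, with error $r^{-1/3+o(1)}$. Take $b$ to be the median. Choose $r$ so that the between-group $R_{ij}$ are within $1/N$ of independent fair coins in total variation.

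**Proposition A.3.** *Let $|G_1|=\lfloor N/2\rfloor$, and let the between-group $R_{ij}$ be independent Bernoulli$(1/2)$. With high probability, $V\vee R$ has at least $cN/\sqrt{\log N}$ clusters at every level below 1.*

In the limit array, the entries below 1 are almost surely distinct and differ from $v_\alpha$. The number of clusters at level $v_\alpha$ is therefore almost surely locally constant in the array and the level. Propositions A.1 and A.3 give the theorem. ∎

### Proof of Proposition 5.1

By Theorem 4.1, the limiting probability that no within-group pair is rejected is at least $v_\alpha^{\binom N2}=1-\alpha$. On this event the groups form a proper colouring.

In the models of Theorem 4.4, the limiting rejection graph contains a random bipartite graph on $(G_1,G_2)$ with edge probability $1/2$, up to an event of probability $1/N$. This graph is connected with high probability. A connected bipartite graph has a unique 2-colouring. ∎

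## Appendix B. Additional Proofs

### Proof of Proposition A.1

For a between-group pair, $\|\mu_p(u,h)\|_\infty\le C\ell\sqrt h$. Fix a small $\delta>0$ below all bandwidths in $\mathcal M$, and consider levels $y_T+O(1/\ell)$.

For $h_0e^{\sqrt L}<h\le L^{-2}$, the signal is $O(1/\ell)$, so (A.3) rules out exceedances. For $L^{-2}<h\le\delta$, there are at most $L^C$ indices, each with $z_p\ge c_1\ell/2$. These produce no exceedances either.

For $h>\delta$, realise the $Z_{it}$ as scaled increments of $W_i$. Uniformly on this part of the grid,
$$\iota(\xi_{p,d}+\mu_{p,d})-\lambda-y_T=\zeta_i-\zeta_j-\lambda-b+a_T(m_g-m^*)+o_p(1).$$
The fields $\zeta_i$ are continuous, $m_g$ is Lipschitz on this region, $a_T\to\infty$ and $a_T/T\to0$. The maximum therefore converges to $\rho_{ij}-b$, jointly over pairs. This limit is almost surely nonzero, and it is negative with positive probability.

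Finally, the signal is $o(1/\ell)$ for $h\le h_0\exp(O(L^{3/4}))$. Consequently no pair is remote, no block is bad, and $\kappa_p=1$. The three ranges above show that $F_T(d_p^{\mathcal B})\to\mathbf 1\{\rho_{ij}>b\}$ jointly in law. ∎

### Proof of Proposition A.2

Put $\nu=2^{K_0}-2$. The following lemma is the only place where the arbitrary array $R$ has to be controlled.

**Lemma B.1.** *Let $\mathcal F\subseteq\Omega=\Omega_1\times\dots\times\Omega_{K_0}$, with $\Omega$ finite. Write $\omega\sim\omega'$ if all $2^{K_0}$ points obtained by taking each component from $\omega$ or $\omega'$ lie in $\mathcal F$. For independent uniform $\omega_1,\dots,\omega_M\in\Omega$ and $0<\pi\le1$,*
$$\mathbb E\Big[\prod_i\mathbf 1_{\mathcal F}(\omega_i)\prod_{i<j}(1-\pi\mathbf 1\{\omega_i\sim\omega_j\})\Big]\le(2e)^M(\pi M)^{-M/\nu}.$$

*Proof.* For $0\le f\le\mathbf 1_{\mathcal F}$, let $Z_M(f)$ be the expectation with $f$ in place of $\mathbf 1_{\mathcal F}$, keeping the relation $\sim$ fixed. Put $\phi_M(s)=\max\{Z_M(f):\mathbb Ef\le s\}$ and $\phi_0=1$. Since $\phi_M(s)\le s^M$, rescaling $f$ gives $0\le\phi_M(s)-\phi_M(s')\le s^M-s'^M$ for $s'\le s$. So $\phi_M$ is Lipschitz.

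Suppose that a maximiser $f$ has mean $s>0$. Apply Cauchy–Schwarz once in each component. This shows that the product of $f$ over the $2^{K_0}$ mixtures of $\omega_1$ and $\omega_2$ has mean at least $s^{\nu+2}$. Hence
$$\mathbb E[f(\omega_1)f(\omega_2)\mathbf 1\{\omega_1\sim\omega_2\}]\ge s^{\nu+2}.$$
So some $\omega^*$ with $f(\omega^*)>0$ satisfies $\mathbb E[f\,\mathbf 1\{\cdot\sim\omega^*\}]\ge s^{\nu+1}$.

The derivative of $Z_M$ with respect to $f(\omega^*)$ is $M|\Omega|^{-1}Z_{M-1}\big(f(1-\pi\mathbf 1\{\cdot\sim\omega^*\})\big)$. Lowering $f(\omega^*)$ slightly gives, for almost every $s$,
$$\phi_M'(s)\le M\phi_{M-1}(s-\pi s^{\nu+1}).$$
If a maximiser has mean below $s$, the left derivative is zero and the inequality still holds. Integrating and iterating,
$$\phi_M(1)\le M!\,\mathrm{vol}\{x\in[0,1]^M:\ x_{i+1}\le x_i-\pi x_i^{\nu+1}\text{ for }i<M\}.$$

On this set, $x_{i+1}^{-\nu}\ge x_i^{-\nu}+\pi$. So $x_i\le(\pi i)^{-1/\nu}$ and $\sum x_i\le S:=2M(\pi M)^{-1/\nu}$. The set consists of decreasing vectors in a simplex of volume $S^M/M!$. Therefore $\phi_M(1)\le S^M/M!\le(eS/M)^M$. ∎

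We now follow the clusters as they double in size. Each merge is given a cost that measures how late it occurs. The lemma bounds the cost of the next merge in terms of the costs accumulated so far. Put
$$\bar k=(\log N)^{1/K_0},\qquad n^*=\lfloor\tfrac14\log N\rfloor,\qquad v_{k,n}=(e^n/N)^{1/k^2}.$$

#### Step 1: Costs and patterns

Singletons are *balanced*, and so is the merger of two balanced clusters of equal size $k$. The *cost* of such a merge is the least integer $n\ge1$ for which its height is at most $v_{k,n}$. Let $H(Q)$ be the total cost of the merges that form a balanced cluster $Q$. Call $Q$ *tame* if it is balanced, $|Q|\le\bar k$ and $H(Q)\le\frac18\log N$.

The *pattern* of a tame cluster is its binary merge tree, drawn in any order, with leaves labelled by groups and inner nodes by costs. The number of patterns with size $k$ and total cost $H$ is at most
$$K_0^k\binom{H+k}k\le\big(eK_0(1+H/k)\big)^k.$$
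There are thus $N^{o(1)}$ patterns in all. With $\psi_k(H)=k\log(eK_0)+3k\log(1+H/k)$, the patterns of size $k$ satisfy
$$\sum_{\text{patterns}}e^{-\psi_k(H)}\le\sum_{H\ge0}(1+H)^{-2}\le2.\tag{B.1}$$

Consider a $k$-tuple of distinct units from the groups that a pattern prescribes. It *fits* the pattern if, at each inner node with cost $n$ and children of size $k'$, all entries of $V$ between the children are at most $v_{k',n}$. This has probability $e^HN^{1-k}$. Since $V\le V\vee R$, every tame cluster fits its pattern.

#### Step 2: Few clusters of a given pattern wait long

We claim that, with high probability, for every pattern and every $1\le n\le n^*$, fewer than
$$M=\big\lceil41Ne^{(\nu H-n)/(\nu+1)}+\sqrt N\,\big\rceil\tag{B.2}$$
clusters at level $v=v_{k,n}$ have that pattern.

Let $\Omega_l=G_l^{k_l}$, where $k_l$ is the number of leaves labelled $l$. Let $\mathcal F$ consist of the tuples whose between-group entries of $R$ are all at most $v$. Clusters at level $v$ belong to $\mathcal F$.

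If two of them satisfy $\omega\sim\omega'$, all entries of $R$ between them are at most $v$. Indeed, two units from different groups occur together in a mixture, and $R$ vanishes within groups. Some entry of $V$ between the two clusters must then exceed $v$. For fixed disjoint tuples, this has probability $1-\pi$ with $\pi=e^n/N$.

For $M$ disjoint tuples, these requirements and the fitting requirements involve disjoint sets of entries of $V$. By Lemma B.1 and $|\Omega|\le N^k$, the expected number of unordered families that meet all of them is at most
$$\frac{(Ne^H)^M}{M!}(2e)^M(\pi M)^{-M/\nu}\le\Big(2e^2e^{H-n/\nu}(N/M)^{(\nu+1)/\nu}\Big)^M\le e^{-M}.$$
Since $M\ge\sqrt N$, a union bound proves the claim. The event used does not depend on how ties are broken.

#### Step 3: A recursion for the costs

For a tame $Q$ of size $k$, let $J(Q)$ be the least $n\ge1$ such that $Q$ is absorbed at height at most $v_{k,n}$, truncated at $n^*$. If $k>1$, then $Q$ is formed at a height $v$ with $v^{k^2}\le(e^{H(Q)}/N)^4\le N^{-3}$. So $Q$ is a cluster at level $v_{k,n}$ whenever $1\le n<J(Q)$.

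With $n_Q=\nu H(Q)+(\nu+1)\psi_k(H(Q))$, we have
$$J(Q)\le n_Q+1+\#\{n:\ n_Q\le n<J(Q)\}.$$
Sum over the tame clusters of size $k$, and let $S_k=\sum H(Q)$. By (B.1) and (B.2), the last terms sum to at most $CN$. There are at most $N/k$ such clusters, so concavity gives $\sum\psi_k(H(Q))\le CN\log(2+S_k/N)$. Hence
$$\sum J(Q)\le\nu S_k+CN\log(2+S_k/N).\tag{B.3}$$

The last merge of a tame cluster of size $2k$ has cost $J(A)=J(B)$, where $A$ and $B$ are its children. Therefore
$$S_{2k}\le S_k+\tfrac12\sum J(Q)\le2^{K_0-1}S_k+CN\log(2+S_k/N),\qquad S_1=0.$$
A first iteration gives $S_k\le k^CN$, so the logarithm is $O(1+\log k)$. A second iteration gives $S_k\le Ck^{K_0-1}N$.

Call a tame cluster *slow* if $H(Q)+J(Q)>\frac1{16}\log N$. By (B.3) and summation over dyadic $k\le\bar k$, the number of slow clusters is at most
$$C\bar k^{K_0-1}N/\log N=CN/\bar k.$$

#### Step 4: Counting the remaining clusters

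Call a merge *uneven* if it joins a tame cluster of size $k$ that is not slow to a tame cluster of size $k'\ge2k$. All $kk'$ entries of $V$ between them are then at most $N^{-15/(16k^2)}$. For fixed tuples this has probability at most $N^{-15/8}$. The expected number of pairs of disjoint fitting tuples with this property is at most
$$N^{o(1)}(N^{9/8})^2N^{-15/8}=N^{3/8+o(1)}.$$
With high probability there are thus at most $\sqrt N$ uneven merges, however ties are broken.

Let $Q$ be a cluster of size at most $\bar k$ that remains after all merges of height below $1/2$. We show that its merge tree contains a slow cluster or an uneven merge.

If $Q$ is tame, then $v_{|Q|,n^*}\le e^{-3/4}<1/2$. So $J(Q)=n^*$ and $Q$ is slow.

Otherwise, take a minimal node of the tree that is not tame. Its children $A$ and $B$ are tame. If their sizes differ, then the smaller child is slow or the merge is uneven. If their sizes agree, then $H(A)+H(B)$ plus the cost of the merge exceeds $\frac18\log N$. Since $J(A)=J(B)$ is that cost truncated at $n^*$, one of the two children is slow.

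The remaining clusters are disjoint, and at most $N/\bar k$ of them are larger than $\bar k$. Their total number is therefore at most $N/\bar k+CN/\bar k+\sqrt N$. ∎

### Proof of Proposition A.3

Let $U=V\vee R$, whose entries are independent. For disjoint sets $A$ and $B$, let $x(A,B)$ count the between-group pairs in $A\times B$. Then $\mathbb P(U(A,B)\le v)=v^{|A||B|}2^{-x(A,B)}$ for $v<1$.

#### Step 1: Unlikely merges do not occur

Let $E_{AB}$ be the event that $A$ and $B$ are both clusters at some common level below 1. Raising entries in $A\times B$ leaves all merges up to that level valid. So $E_{AB}$ is increasing in those entries.

The event that $U(A,B)<1$ and $U(A,B)^{|A||B|}2^{-x(A,B)}<N^{-3}$ is decreasing in them, and has probability at most $N^{-3}$. A dendrogram has fewer than $2N$ nodes, so $\sum_{\{A,B\}}\mathbb P(E_{AB})\le2N^2$. Apply Harris' inequality conditionally on the other entries. With probability at least $1-2/N$, every merge of height $v<1$ satisfies
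$$v^{|A||B|}\,2^{-x(A,B)}\ge N^{-3}.\tag{B.4}$$

#### Step 2: Few small clusters merge late

Let $k^*=\lfloor\frac12\sqrt{\log N}\rfloor$, $v_k=N^{-1/(4k^2)}$ and $M=\lceil N^{2/3}\rceil$. Two disjoint sets of size at most $k\le k^*$ satisfy $U(A,B)\le v_k$ with probability at least $N^{-1/2}$. The probability that $M$ such sets are clusters at level $v_k$ is therefore at most
$$N^{kM}\exp\Big(-\binom M2N^{-1/2}\Big).$$
The sum over $k\le k^*$ tends to zero.

Call a merge *late* if its smaller cluster has size $k\le k^*$ and its height exceeds $v_k$. Such a merge reduces the number of clusters of size at most $k$, and no merge increases that number. So with high probability there are at most $k^*M$ late merges.

#### Step 3: Counting

Let $w(Q)=\min(|Q\cap G_1|,|Q\cap G_2|)$. For $|B|\le|A|$,
$$w(A\cup B)\le4x(A,B)/|B|.\tag{B.5}$$
Indeed, if $A$ and $B$ share a majority group, then $w(A\cup B)=w(A)+w(B)$, and each term is at most $x(A,B)/|B|$. Otherwise $x(A,B)\ge|A||B|/4$ and $w(A\cup B)\le|A|$.

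By (B.4) and (B.5), every merge of height below 1 has $w(A\cup B)\le12\log_2N/|B|$. If $|B|\le k^*$ and the merge is not late, then (B.4) also gives $|A|\le12|B|$. Thus a cluster has $w\le C\sqrt{\log N}$ unless its last merge was late, in which case $w\le12\log_2N$.

With high probability, at least $N/100$ of the isolated pairs from the proof of Theorem 4.2 have $R_{ij}=0$. They are clusters at level $1/N$. Hence $\sum_Qw(Q)\ge N/100$ at every higher level. If there are $n$ clusters at a level in $[1/N,1)$, then
$$N/100\le Cn\sqrt{\log N}+12k^*M\log_2N.$$
It follows that $n\ge cN/\sqrt{\log N}$. Lower levels have at least as many clusters. ∎
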